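# The Price of Public Detection: Lower Bounds for Hash-Based Watermarks and Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for publicly-detectable watermarks whose security rests on a random oracle alone. Suppose a stateless scheme has $\lambda$ bits of security for $2^h$ texts and runs in time $q$, its texts have $s$ bits, and its detector makes $v$ hash calls. Then $s+v\log q=\Omega\big(h(\lambda/\log q)^{3/2}\big)$. For efficient schemes with $h=\lambda$ this is $\tilde\Omega(\lambda^{5/2})$, whereas $O(\lambda)$ suffices for secret-key detection.

If the scheme stays secure when the adversary learns when each of the detector's queries was first asked, the bound rises to $\Omega\big(h(\lambda/\log q)^{2}\big)$. For $h=\lambda$ this is cubic up to logarithms, and the SPHINCS hypertree meets it within a constant factor. Both bounds also hold for stateless digital signatures.

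## 1 Introduction

Text written by language models (LMs) now circulates alongside text written by people. Watermarking is one of the few ways to tell the two apart with a provable guarantee. In the first schemes with such guarantees (Kirchenbauer et al., 2023; Christ et al., 2024), whoever can detect the watermark can also plant it. Fairoze et al. (2023) separated these abilities by hiding a digital signature in the generated text, so that anyone can detect the watermark and only the model provider can produce it.

The separation costs text. At present it can be paid for in two ways:

1. **Structured assumptions.** Fairoze et al. use BLS signatures (Boneh et al., 2001). Even these short signatures occupy about a thousand tokens in their experiments, and the authors name compactness as one of two main obstacles to deployment. BLS signatures are also insecure against quantum computers.
2. **Hash functions alone.** Their construction already uses a random oracle, from which signatures can be built. However, the known stateless constructions, including the standardized SPHINCS+ (Bernstein et al., 2019), stack many one-time signatures on top of each other. For $\lambda$ bits of security and $2^\lambda$ signatures, they have length about $\lambda^3/\log^2\lambda$.

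Secret-key detection needs far less. If the model outputs uniform bits, the $O(\lambda)$-bit text $r\parallel\mathcal O(\mathsf{sk}\parallel r)$ is already a secure watermark. Fairoze et al. close by asking for the theoretical limits of public detection. We ask:

> *Can a publicly-detectable watermark built from hash functions be short, or is a whole stack of signatures necessary?*

We show that a cost for every layer of the stack is necessary. Let $s$ be the length of a text in bits, $v$ the number of oracle queries made by the detector, $q$ a bound on the running time, and $2^h$ the number of texts issued under one key.

1. **All schemes.** We prove $s+v\log q=\Omega\big(h(\lambda/\log q)^{3/2}\big)$. No structure is assumed. In particular, the text need not contain a signature.
2. **A tight bound when timing is public.** If security survives revealing when the detector's queries were asked, then $s+v\log q=\Omega\big(h(\lambda/\log q)^2\big)$. Tree-based schemes reveal this information anyway. For $h=\lambda$, polynomial $q$ and $v\le\lambda^3/\log^4\lambda$, the optimal length in this class is $\Theta(\lambda^3/\log^2\lambda)$.
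3. **Signatures.** Both bounds apply to stateless signatures, even if they are secure only under random-message attacks.

To our knowledge, these are the first super-quadratic lower bounds for either primitive. Arguments that apply to one-time signatures cannot reach them, because Lamport's scheme has $s+v\log q=O(\lambda^2)$. We do not close the gap between the exponents $5/2$ and $3$ for schemes with secret timing.

## 2 Security Model

This section fixes the model and defines one primitive that covers both watermarks and signatures.

### 2.1 Preliminaries

Logarithms are base 2. We write $H$ for Shannon entropy, $I$ for mutual information, and $\mathrm{KL}$ for relative entropy. The standard facts (F1)–(F4) that we use are listed in Appendix A.

The random oracle is a uniform function $\mathcal O:\{0,1\}^q\to\{0,1\}^\kappa$ with $\kappa\le q$. We call its inputs *points*. Given the view of an algorithm that accesses $\mathcal O$ only through queries, the answers at unqueried points are uniform and independent. We use this fact throughout.

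**Definition 2.1 (Scheme).** An $(s,v,q)$-scheme, where $s,v\le q$, consists of the following.

- $\mathsf{Setup}^{\mathcal O}$ outputs a key pair $(\mathsf{sk},\mathsf{pk})$.
- $\mathsf{Sample}^{\mathcal O}(\mathsf{sk})$ outputs a *text* $\sigma\in\{0,1\}^s$. It keeps no state between calls.
- $\mathsf{Detect}^{\mathcal O}(\mathsf{pk},\sigma)$ is deterministic, makes at most $v$ queries, and accepts or rejects.
- $\mathsf{Tags}(\sigma)$ is a set of at most $q$ labels, determined by $\sigma$.

Tags specify when a text counts as new. For a watermark they are the windows of the text. For a signature the only tag is the message.

### 2.2 Assumptions

**Assumption 2.2.** $\mathsf{Setup}$ and $\mathsf{Sample}$ each use $q$ random bits. $\mathsf{Setup}$ makes at most $q$ queries. $\mathsf{Sample}$ and $\mathsf{Detect}$ together make at most $q$ queries.

After padding, every polynomial-time scheme satisfies this with $q=\mathrm{poly}(\lambda)$. As usual in black-box lower bounds, the adversary is charged for oracle queries and not for other computation. This is the precise sense in which security rests on the oracle alone.

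### 2.3 Entity Interaction

**Model provider.** *Run* $0$ is an execution of $\mathsf{Setup}$. For $i\ge1$, run $i$ is an execution of $\mathsf{Sample}$, with output $\sigma_i$, followed by $\mathsf{Detect}(\mathsf{pk},\sigma_i)$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\omega_i$ | the coins $r_i$ of run $i$ and its distinct query–answer pairs, in the order first asked |
| $Q_i$ | the set of points in $\omega_i$ |
| $\tau_i$ | the *transcript*: $\sigma_i$ together with the detector's query–answer pairs |
| $V_i\subseteq Q_i$ | the set of points in $\tau_i$ |
| $W_n,\ U_n$ | $(\omega_0,\dots,\omega_n)$ and $Q_0\cup\dots\cup Q_n$ |

Given $(\mathcal O,r_0)$, runs $1,2,\dots$ are independent and identically distributed. For $n\ge1$ we have $|U_n|\le2nq$ and $H(W_n)\le(n+1)(q+q\kappa)\le4nq^2$.

**Adversary.** The adversary receives $\mathsf{pk}$ and the texts, and may query $\mathcal O$. She can compute each $\tau_i$ by running the detector.

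### 2.4 Definitions

**Definition 2.3 (Security).** A scheme is $(\lambda,h)$-secure if it has the following three properties.

- *Completeness.* $\mathsf{Detect}$ accepts $\sigma_1$ with probability at least $0.99$.
- *Diversity.* $\Pr[\mathsf{Tags}(\sigma_1)\cap\mathsf{Tags}(\sigma_2)\ne\emptyset]\le2^{-\lambda}$.
- *Soundness.* An adversary who receives at most $2^h$ texts and makes at most $2^\lambda$ queries produces a forgery with probability at most $2^{-\lambda}$. A *forgery* is an accepted text that shares no tag with any text she received.

**Definition 2.4 (Timestamps).** The *timestamp* of a point $y\in V_i$ consists of the index of the first run that asked $y$ and the position of $y$ in $\omega_i$. A scheme is *secure with timestamps* if Definition 2.3 holds even when each text $\sigma_i$ is accompanied by the timestamps of $V_i$.

Timestamps are given only for points that the adversary already sees.

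## 3 Attack

### 3.1 Technical Overview

In a hypertree, each layer holds one-time keys that sign the public keys of the layer below. If one layer used very short one-time signatures, a forger could keep the layers above it and regenerate everything below it until the signatures she needs are ones she has seen. An arbitrary scheme has no visible layers, so each step of this attack needs a replacement.

**Finding a layer.** A *band* is a set $U_n\setminus U_a$ with $n=aq^4$. There are $\Theta(h/\log q)$ disjoint bands. We measure the information that a transcript carries about a band in excess of the oracle answers it contains. This quantity telescopes to at most $s$, so it is small for some band.

**Covering the band with few hints.** The forger keeps a *notebook*. She queries every point that, given the notebook, the provider has asked with probability above $2^{-\lambda/4}$. A band point of a transcript that is still missing is then copied into the notebook as a *hint*. Each hint accounts for $\Omega(\lambda)$ bits of information. A band carrying at most a small multiple of $R\lambda$ bits per text is therefore covered after $R$ hints.

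**Matching the hints.** The forger samples a fake history of the provider and continues it with the real oracle. She succeeds if the detector's queries into the fake history are all covered by her notebook. Matching the hints of one particular text could cost $R\log(nq)$ bits, which is too much when $n$ is exponential. She therefore takes hints from $n/q^3$ texts at once and records only the unordered *set* of hints in each round. The sets cost $O(\log q)$ bits per hint to describe. A direct-sum argument converts this into success probability $q^{-O(R)}$, which allows $R\approx\lambda/\log q$.

**Choosing hints without timestamps.** Without timestamps the forger cannot tell which points lie in the band, so she guesses. For a $(q+1)^{-R}$ fraction of the texts, all her guesses are right. Applying the direct-sum argument to these texts gives success probability $q^{-O(R^2)}$, which allows $R\approx\sqrt{\lambda/\log q}$.

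### 3.2 Learning Algorithm

The attack has parameters $R$ and $a\ge1$. Set
$$n=aq^4,\qquad m=n/q^3,\qquad \varepsilon=2^{-\lambda/4}.$$
The forger obtains $n+m$ texts. Runs $n+1,\dots,n+m$ form the *batch*.

We write $K$ for the notebook and $\Pi$ for the set of points whose answers it records. Their values after round $t$ are $K_t$ and $\Pi_t$. Without a subscript, outside Algorithm 1, they denote the final values.

For a batch member $j$, let $\beta_j$ be the list of pairs in $\omega_j$ whose points lie in $V_j\cap(U_n\setminus U_a)$, in the order of $\omega_j$. The *hint* of $j$ in round $t$ is the first point of $\beta_j$ outside $\Pi_{t-1}$, or $\bot$ if there is none. Its *index* is its position in $\tau_j$, or $0$ for $\bot$.

> **Algorithm 1: $\mathsf{Learn}$**
>
> 1. Write $\mathsf{pk},\tau_1,\dots,\tau_n$ in the notebook and call $\mathsf{Close}$. This is round $0$.
> 2. For $t=1,\dots,R$:
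>    1. For each batch member $j$, choose a uniform guess $g_{j,t}\in\{0,\dots,q\}$. If timestamps are available, let $g_{j,t}$ be the index of the hint instead.
>    2. Let $Z_t$ be the set containing the $g_{j,t}$-th point of $\tau_j$, for every $j$ for which this point exists.
>    3. Write $Z_t$ and its oracle answers in the notebook, in lexicographic order, and call $\mathsf{Close}$.
>
> $\mathsf{Close}$: while some $y\notin\Pi$ has $\Pr[y\in U_{n+m}\mid\text{current notebook}]>\varepsilon$, query the first such $y$ and write down the answer.

The conditional probabilities refer to this same experiment and are defined inductively. The forger knows the batch transcripts, but she deliberately leaves them out of the notebook. Note that $Z_t\subseteq U_{n+m}$, and that after every round
$$\Pr[y\in U_{n+m}\mid K_t]\le\varepsilon\qquad\text{for all }y\notin\Pi_t.\tag{1}$$

Let the *offset* $u_{j,t}$ be $g_{j,t}$ minus the index of the hint, modulo $q+1$. The indices in round $t$ are determined before that round's guesses are drawn. Hence, without timestamps, the offsets are uniform, mutually independent, and independent of the oracle and the coins of all runs. With timestamps they are all zero.

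Let $S$ be the set of batch members all of whose offsets are zero. Each member lies in $S$ independently with probability
$$p=(q+1)^{-R}\quad\text{without timestamps},\qquad p=1\quad\text{with timestamps}.$$

### 3.3 Forging Algorithm

For each round, take the set of hints of the members of $S$, omitting $\bot$. It is a subset of $U_n$ of size at most $|S|$. Describe it by positions in the sorted list of $U_n$, and call these $R$ sets of positions the *advice*. Define the *history*
$$D=\big(u,\ W_n,\ (\omega_j)_{j\in\text{batch}\setminus S},\ \text{advice},\ K\big).$$
Let $\Lambda(D)$ be the set of points whose answers appear in $D$. It is the union of $U_n$, $\Pi$, and the sets $Q_j$ of batch members outside $S$.

> **Algorithm 2: $\mathsf{Forge}$**
>
> 1. Sample $D'$ from the conditional distribution of $D$ given $K$.
> 2. Perform one run with the keys in $D'$ and new coins. Answer queries in $\Lambda(D')$ according to $D'$, and send all other queries to $\mathcal O$.
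> 3. Output the resulting text.

For the analysis, let $\mathrm{Fr}(\cdot\mid D)$ be the distribution of a *fresh run*. Such a run uses the keys in $D$, new coins, the answers of $D$ on $\Lambda(D)$, and independent uniform answers elsewhere. Every run $w$ in its support, with point set $Q(w)$, satisfies
$$\mathrm{Fr}(w\mid D)=2^{-q-\kappa|Q(w)\setminus\Lambda(D)|}.\tag{2}$$

### 3.4 Formal Guarantees of the Attack

**Theorem 3.1.** There is an absolute constant $c>0$ such that the following holds whenever $q\ge\lambda\ge2$ and $10^6\log q\le h\le\lambda$.

1. Every $(\lambda,h)$-secure $(s,v,q)$-scheme satisfies
$$s+v\log q\ \ge\ c\,h\,(\lambda/\log q)^{3/2}.$$
2. If the scheme is secure with timestamps, then
$$s+v\log q\ \ge\ c\,h\,(\lambda/\log q)^{2}.$$

The theorem follows from Lemmas 3.2–3.7, which treat both parts together. Put
$$L=\log(q+1),\qquad J=\Big\lfloor\frac{h}{10^4L}\Big\rfloor,\qquad 
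R=\begin{cases}\big\lfloor\frac1{20}\sqrt{\lambda/L}\big\rfloor&\text{in part 1},\\[2pt] \big\lfloor\lambda/(1000L)\big\rfloor&\text{in part 2}.\end{cases}$$
The hypotheses give $\lambda\ge10^6$, $J\ge1$ and $5\le R\le q$. Since $JR\lambda$ has the order claimed in each part, it suffices to break soundness under the assumption
$$s+9vL\le JR\lambda/400,\tag{3}$$
which we make from now on.

We will choose $n\le q^{4J}$. Put $\gamma=R\log(2eq^4/p)$. This is at most $5RL+R^2L$ in part 1 and at most $5RL$ in part 2. In both parts,
$$n+m\le2^h,\qquad 8nq^2\le2^{\lambda/1000},\qquad p\ge2^{-\lambda/1000},\qquad\gamma\le\lambda/200.\tag{4}$$

For a run outside the first $n$, with transcript $\tau$ and detector points $V$, define
$$B=1+\mathbb E\,|V\cap(U_n\setminus U_a)|,\qquad \Delta=I(\tau;W_n\mid W_a)-\kappa(B-1).$$

**Lemma 3.2 (A light band).** For some $j\in\{1,\dots,J\}$, the choice $a=q^{4(j-1)}$, $n=q^{4j}$ satisfies $\Delta+9BL\le R\lambda/400+9L$.

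*Proof.* Take a run outside the first $q^{4J}$. For $k\le q^{4J}$ let
$$F(k)=H(\tau\mid W_k)-\kappa\,\mathbb E|V\setminus U_k|.$$
Given $W_k$, the text followed by the detector's answers outside $U_k$ is a prefix-free encoding of $\tau$. Thus $F(k)\le s$. Also, given $W_k$, any particular transcript has probability at most $2^{-\kappa|V\setminus U_k|}$, because the oracle is uniform outside $U_k$. Thus $F(k)\ge0$.

For each band, $\Delta=F(a)-F(n)$. Over the $J$ bands, the values $\Delta$ therefore sum to at most $s$, and the values $B-1$ sum to at most $v$. Averaging and (3) finish the proof. ∎

Fix this band.

**Lemma 3.3 (Rare intersections).** For distinct $i,j>n$:

- (a) $\Pr[V_i\cap U_a\not\subseteq V_1\cup\dots\cup V_n]\le4/q^3$.
- (b) $\mathbb E\,|(Q_i\cap Q_j)\setminus U_n|\le q/n$.

*Proof.* (a) Consider the runs $a+1,\dots,n$ and $i$, which are exchangeable given $W_a$. At most $|U_a|$ of them have a detector point in $U_a$ that is a detector point of none of the others. So run $i$ has such a point with probability at most $2aq/(n-a+1)\le4/q^3$.

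(b) Consider the runs $1,\dots,n$ and $j$, which are exchangeable given $\omega_i$. For each of them, count the points of $Q_i$ that it alone among these runs asks. The counts sum to at most $q$. So the count for run $j$ has expectation at most $q/(n+1)$. ∎

From now on fix $i=n+1$. Write $\tau=\tau_i$ and $\beta=\beta_i$, and let $x=(x_1,\dots,x_R)$ be the hints of $i$. Write $\Pr^*$ for probability conditioned on $i\in S$. This event has probability $p$, and conditioning on it does not change the joint distribution of the oracle and the runs.

**Lemma 3.4 (Coverage).** $\Pr^*[x_R\ne\bot]\le1/20$.

*Proof.* We construct an oracle algorithm that, with reasonably large probability, follows a sublist of $\beta$ containing all the hints. We then use (1) to show that any algorithm is very unlikely to meet $R$ hints. Expectations and entropies in this proof are taken under $\Pr^*$.

The whole list $\beta$ may have high entropy, since a run can choose among many old points at random. The first claim discards such points.

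**Claim 1 (A compressible sublist).** Using additional randomness, one can define a sublist $\alpha$ of $\beta$ that contains every hint other than $\bot$ and satisfies
$$H(\alpha\mid W_a)\le\kappa\,\mathbb E|\alpha|+\Delta+R\log(2nq+1)+6BL+1.$$

*Proof of Claim 1.* Let $\beta^1,\beta^2,\dots$ be independent samples from the conditional distribution of $\beta$ given $(W_n,x)$. Each contains all the hints other than $\bot$. Put $Y_k=(x,\beta^1,\dots,\beta^k)$, and let $A_k$ be the set of pairs in $\beta^1,\dots,\beta^k$.

These pairs appear in $W_n$, and their points lie outside $U_a$. Given only $W_a$, a fixed set $A$ of such pairs appears in $W_n$ with probability at most $2^{-\kappa|A|}$. Given $Y_k$ as well, $A_k$ appears with probability one. Therefore
$$I(Y_k;W_n\mid W_a)\ge\kappa\,\mathbb E|A_k|.\tag{5}$$

Define
$$d_k=I(\beta;W_n\mid W_a,Y_k)-\kappa\,\mathbb E|\beta\setminus A_k|.$$
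In this expression $\beta$ can be replaced by $\beta^{k+1}$. The chain rule and (5) then give $\sum_{k=1}^{N}d_k\ge-H(Y_1)$ for every $N$. By (F1),
$$H(Y_1)\le(q+1)(2q+1)+RL\le4q^2.$$
So some $k$ with $1\le k\le4q^2$ has $d_k\ge-1$. Let $\alpha$ be the sublist of $\beta$ formed by the pairs in $A_k$. It contains the hints.

The samples are independent of $\beta$ given $(W_n,x)$, and each hint lies in $U_n\cup\{\bot\}$. Hence
$$\begin{aligned}
I(\beta;Y_k\mid W_a)&=I(\beta;W_n,x\mid W_a)-I(\beta;W_n\mid W_a,Y_k)\\
&\le I(\beta;W_n\mid W_a)+R\log(2nq+1)-\kappa\,\mathbb E|\beta\setminus\alpha|+1.
\end{aligned}$$
By (F1), $H(\beta\mid\tau)\le BL$, so
$$I(\beta;W_n\mid W_a)\le I(\tau;W_n\mid W_a)+BL=\Delta+\kappa\,\mathbb E|\beta|+BL.$$
Finally,
$$H(\alpha\mid W_a)\le I(\beta;Y_k\mid W_a)+H(\alpha\mid\beta)+H(\alpha\mid Y_k).$$
By (F1), the last two terms are at most $BL$ and $B\log(4q^3+1)\le4BL$. Combining the three displays proves the claim. ∎

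Write $\alpha=((y_1,b_1),(y_2,b_2),\dots)$, padded with $\bot$ to length $q+1$. Let $\alpha_{<j}$ denote its first $j-1$ pairs. The next claim shows that the answers account for almost $\kappa$ bits each, leaving little entropy for the points.

**Claim 2 (The answers are nearly uniform).**
$$\sum_jH(b_j\mid y_j,\alpha_{<j},W_a)\ge\kappa\,\mathbb E|\alpha|-BL.$$

*Proof of Claim 2.* Let $f_j(b\mid y_j,\alpha_{<j},W_a)$ be the conditional probability that $b_j=b$. Take it to be uniform on histories of probability zero. For a set $P\subseteq\{1,\dots,q\}$, let $G_P$ be the product
$$\prod_{j=1}^{|P|}2^\kappa f_j,$$
evaluated on the list of pairs at positions $P$ of $\omega_i$. Set $G_P=0$ if one of those positions is absent or has its point in $U_a$.

Given $W_a$ and the preceding part of run $i$, the answer to a new query outside $U_a$ is uniform. So each factor has conditional mean at most one, and $\mathbb E\,G_P\le1$ for every fixed $P$.

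Let $G$ be the value of $G_P$ at the random set of positions occupied by $\alpha$. Then
$$\mathbb E\big[G\,(q+1)^{-|\alpha|-1}\big]\le\sum_P(q+1)^{-|P|-1}\le1.$$
By Jensen's inequality, $\mathbb E\log G\le BL$. The sum in the claim equals $\kappa\,\mathbb E|\alpha|-\mathbb E\log G$. ∎

We now replace the secret $W_a$ by information that is in the notebook.

**Claim 3 (The points are publicly predictable).** For some $k<n$, the variable $T=(\mathsf{pk},\tau_1,\dots,\tau_k)$ satisfies
$$\sum_jH(y_j\mid\alpha_{<j},T)\le R\lambda/200.$$

*Proof of Claim 3.* By the chain rule,
$$\sum_{k=a}^{n-1}I(\tau_{k+1};W_a\mid\mathsf{pk},\tau_1,\dots,\tau_k)\le H(W_a)\le4aq^2\le n-a.$$
Choose a $k$ whose term is at most one. By exchangeability, $I(\tau;W_a\mid T)\le1$. By (F1), $I(\alpha;W_a\mid T)\le1+BL$. Using Claims 1 and 2,
$$\begin{aligned}
\sum_jH(y_j\mid\alpha_{<j},T)&\le\sum_jH(y_j\mid\alpha_{<j},W_a)+I(\alpha;W_a\mid T)\\
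&\le\Delta+R\log(2nq+1)+8BL+2.
\end{aligned}$$
By Lemma 3.2 and (4), this is at most $R\lambda/400+9L+R\lambda/1000\le R\lambda/200$. ∎

Define an oracle algorithm $\mathcal P$ with input $T$ and independent coins $\xi$. At step $j$ it draws a point from the conditional distribution of $y_j$ given $(\alpha_{<j},T)$, using its own previous query–answer pairs in place of $\alpha_{<j}$. It then queries $\mathcal O$ at that point. It halts on drawing $\bot$ or on reaching a history of probability zero.

Let $\pi$ be the probability, over $\xi$ alone, that its list of pairs is exactly $\alpha$. The answers in $\alpha$ are those of $\mathcal O$, so $\pi$ is the product of the conditional probabilities of the $y_j$. Claim 3 thus gives $\mathbb E\log(1/\pi)\le R\lambda/200$.

Let $E_t$ be the event that $\mathcal P$ makes a query outside $\Pi_{t-1}$ and that the first such query lies in $Z_t$. That query and the events $E_1,\dots,E_{t-1}$ are determined by $(\xi,K_{t-1})$. In the unconditioned experiment, (1) gives $\Pr[E_t\mid\xi,K_{t-1}]\le\varepsilon$. Hence
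$$\Pr{}^*[E_1\cap\dots\cap E_R]\le\varepsilon^R/p.$$

Suppose that $i\in S$, that $x_R\neq\bot$, and that $\mathcal P$ follows $\alpha$. Since the sets $\Pi_t$ increase, no hint is $\bot$. For each $t$, the first point of $\alpha$ outside $\Pi_{t-1}$ is $x_t$, and $x_t\in Z_t$. So all the events $E_t$ occur, which shows
$$\mathbb E[\pi\,\mathbf 1_{x_R\ne\bot}]\le\varepsilon^R/p.$$
Split according to whether $\pi\ge\varepsilon^{R/2}=2^{-R\lambda/8}$. Markov's inequality gives
$$\Pr{}^*[x_R\ne\bot]\le\frac{R\lambda/200}{R\lambda/8}+\frac{2^{-R\lambda/8}}{p}\le\frac1{20}.\qquad∎$$

The next lemma is where forgetting the source of each hint pays off. Its bound does not depend on $n$.

**Lemma 3.5 (A real run is close to a fresh run).** Under $\Pr^*$,
$$\mathbb E_D\,\mathrm{KL}\big(\text{law of }\omega_i\text{ given }D\ \big\|\ \mathrm{Fr}(\cdot\mid D)\big)\le\gamma+1.$$

*Proof.* Fix offsets $u$ with $i\in S$, and let $M=|S|$. By (F4), the advice takes at most
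$$A=(2enq/M)^{MR}$$
values. Under $\Pr^*$, the number $M-1$ is binomial with parameters $m-1$ and $p$. So (F4) and Jensen's inequality give
$$\mathbb E_u\Big[\frac{\log A}{M}\Big]\le R\log\frac{2enq}{mp}=\gamma.\tag{6}$$

Given $u$ and the advice, an oracle algorithm can reconstruct $D$ without executing any run in $S$. It first executes all the other runs, and then simulates $\mathsf{Learn}$. In round $t$ it computes the hint of each batch member outside $S$ from $W_n$, that member's run, and $\Pi_{t-1}$. Adding the offset to the index of this hint recovers the guess. The advice supplies the remaining points of $Z_t$. On invalid advice or an impossible notebook, the algorithm aborts.

For a value $d$ of $D$, let $\varphi(d)$ be the probability that this algorithm outputs $d$ when the advice in $d$ is hard-wired. Then $\sum_d\varphi(d)\le A$. The event that it outputs $d$ depends only on the coins of runs outside $S$ and on the oracle on $\Lambda(d)$. Therefore, for any values $w=(w_j)_{j\in S}$ of the runs $\omega_S$,
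$$\Pr[D=d,\ \omega_S=w]\le\varphi(d)\,2^{-Mq-\kappa\left|\bigcup_{j\in S}Q(w_j)\setminus\Lambda(d)\right|}.$$
Divide by $\Pr[D=d]$ and take expected logarithms. By Jensen's inequality, the factor $\varphi(d)/\Pr[D=d]$ contributes at most $\log A$. Thus
$$H(\omega_S\mid D)\ge Mq+\kappa\,\mathbb E\Big|\bigcup_{j\in S}Q_j\setminus\Lambda(D)\Big|-\log A.\tag{7}$$

By (2), the divergence for member $j$ equals
$$q+\kappa\,\mathbb E|Q_j\setminus\Lambda(D)|-H(\omega_j\mid D).$$
It is the same for all $j\in S$, since permuting their coins leaves $D$ unchanged. Sum over $j\in S$ and use subadditivity of entropy, (7), and $U_n\subseteq\Lambda(D)$. We find that $M$ times the divergence is at most
$$\log A+\kappa\sum_{\substack{j<j'\\ j,j'\in S}}\mathbb E|(Q_j\cap Q_{j'})\setminus U_n|\ \le\ \log A+\frac{\kappa M^2q}{n}\ \le\ \log A+M.$$
Here we used Lemma 3.3(b) and $M\le n/q^3$. Divide by $M$ and apply (6). ∎

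Call a tag *heavy* if, given $K$, it has probability more than $1/(4q)$ of being a tag of one of the $n+m$ texts. This probability refers to the unconditioned experiment. There are at most $4q^2(n+m)\le2^{\lambda/4}$ heavy tags.

**Lemma 3.6 (New tags).** $\Pr^*[\sigma_i\text{ has a heavy tag}]\le0.03$.

*Proof.* Fix $u$ with $i\in S$. Let $X$ consist of the oracle, the coins of all runs outside $S$, and the advice. Then $X$ determines $K$. The coins $(r_j)_{j\in S}$ are independent of one another and of the first two components of $X$. By (F3) and symmetry, $I(r_i;X)\le(\log A)/M$.

By (6), the distribution of $(u,X,r_i)$ is therefore within relative entropy $\gamma$ of the distribution in which $r_i$ is replaced by independent coins. We bound the probability of a heavy tag after this replacement.

Given $(\mathcal O,r_0)$, let $\theta$ be the largest probability that any one tag appears in a new text. Two independent texts share a tag with probability at least $\theta^2$, so diversity gives $\mathbb E\,\theta\le2^{-\lambda/2}$. With independent coins, a heavy tag thus appears with probability at most $2^{\lambda/4}\cdot2^{-\lambda/2}=2^{-\lambda/4}$. By (F2), the true probability is at most $4(\gamma+1)/\lambda\le0.03$. ∎

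Call a run $w$ *good* for $D$ if

- its detector accepts,
- every detector point of $w$ in $\Lambda(D)$ lies in $\Pi$, and
- its text has no heavy tag.

**Lemma 3.7 (Forgery).** Algorithm 2 produces a forgery with probability at least $\frac12\Pr[w\text{ is good for }D]$, where $w\sim\mathrm{Fr}(\cdot\mid D)$.

*Proof.* Fix a value of $K$, a value $d$ of $D'$, and a run $w$ in the support of $\mathrm{Fr}(\cdot\mid d)$ that is good for $d$. Given $K$, the sample $D'$ is independent of the real experiment. Let $N=Q(w)\setminus\Lambda(d)$. This set is disjoint from $\Pi$.

Consider the event that $N$ avoids $U_{n+m}$ and that the text of $w$ shares no tag with a real text. By (1) and the absence of heavy tags, its probability given $K$ is at least $1-q\varepsilon-1/4\ge1/2$.

Given $K$, $W_{n+m}$ and the guesses, the oracle is uniform outside $U_{n+m}\cup\Pi$. So on this event, the forger's coins and the real answers on $N$ agree with $w$ with probability $2^{-q-\kappa|N|}=\mathrm{Fr}(w\mid d)$. When they do, her run is $w$.

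In that case every detector point of $w$ lies in $\Pi$ or in $N$, so its answer in $w$ is the real one. The real detector follows the same path and accepts, and the text is a forgery. Sum over good $w$ and average over $D'$, which has the same distribution as $D$. ∎

*Proof of Theorem 3.1.* We first show that, under $\Pr^*$, the real run $\omega_i$ is usually good for $D$. It is good unless one of the following events occurs.

| Event | Probability at most | Reason |
|---|---|---|
| The detector rejects | $0.01$ | completeness |
| $V_i\cap U_a\not\subseteq\Pi$ | $4/q^3$ | Lemma 3.3(a) |
| $V_i\cap(U_n\setminus U_a)\not\subseteq\Pi$ | $0.05$ | Lemma 3.4 |
| $V_i\setminus U_n$ meets another batch run | $mq/n=1/q^2$ | Lemma 3.3(b) |
| $\sigma_i$ has a heavy tag | $0.03$ | Lemma 3.6 |

So $\omega_i$ is good with probability at least $1/2$. By Lemma 3.5 and (F2), a fresh run is good with probability at least $2^{-2(\gamma+2)}$ under $\Pr^*$. By Lemma 3.7 and (4), the attack succeeds with probability at least
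$$\tfrac12\,p\,2^{-2(\gamma+2)}\ge2^{-\lambda/50}.$$

It remains to count queries. Each query of $\mathsf{Close}$ adds a new point of $U_{n+m}$ to the notebook with conditional probability more than $\varepsilon$. The expected number of these queries is therefore at most $3nq/\varepsilon$. Abort if there are more than $2^{\lambda-1}$ of them, which by (4) happens with probability at most $2^{-\lambda/2}$. All other steps use at most $3nq$ queries.

The resulting adversary receives at most $2^h$ texts and makes at most $2^\lambda$ queries. She forges with probability at least $2^{-\lambda/50}-2^{-\lambda/2}>2^{-\lambda}$. This contradicts soundness, so (3) is false. ∎

## 4 Consequences

In this section $q=\mathrm{poly}(\lambda)$ and $h=\lambda$.

### 4.1 Watermarks

We use the parameters of Fairoze et al. (2023). A watermark is *$\delta_c$-complete* if watermarked outputs of $\delta_c$ tokens are detected. It is *$\delta_s$-sound* if an adversary cannot produce a detected text that shares no window of $\delta_s$ tokens with the outputs she has seen. It is *distortion-free* if efficient distinguishers without the keys cannot tell its outputs from those of the model.

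A model-agnostic watermark must work for the model that outputs independent uniform tokens. This model has maximal entropy, so it meets any satisfiable min-entropy assumption.

**Corollary 4.1.** Consider a stateless, polynomial-time, publicly-detectable watermark for the uniform model over a vocabulary $\mathcal T$. Suppose that:

- it is $\delta_c$-complete with error at most $0.01$;
- its distortion is at most $2^{-\lambda-1}$;
- it is $\delta_s$-sound, for some $\delta_s\ge2\lambda/\log|\mathcal T|$, with error $2^{-\lambda}$ against adversaries limited to $2^\lambda$ texts and $2^\lambda$ oracle queries.

If its deterministic detector makes at most $v$ queries on $\delta_c$ tokens, then
$$\delta_c\log|\mathcal T|+v\log\lambda=\Omega\big(\lambda^{5/2}/\log^{3/2}\lambda\big).$$
If soundness holds with timestamps, the right side improves to $\Omega(\lambda^3/\log^2\lambda)$.

*Proof.* Let $\mathsf{Sample}$ generate $\delta_c$ watermarked tokens on a fixed prompt, so that $s=\delta_c\lceil\log|\mathcal T|\rceil$. Let the tags be the windows of length $\delta_s$. Completeness and soundness in Definition 2.3 follow at once.

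Two uniform texts share a window with probability at most $\delta_c^2\,2^{-2\lambda}\le2^{-\lambda-1}$ for large $\lambda$. Sharing a window can be tested efficiently, so two watermarked texts do so with probability at most $2^{-\lambda}$. This is diversity, and Theorem 3.1 applies. ∎

For example, with a polynomial-size vocabulary, a detector that makes $O(1)$ hash calls per token needs $\tilde\Omega(\lambda^{5/2})$ tokens.

### 4.2 Signatures

**Corollary 4.2.** Consider a stateless, polynomial-time signature scheme for $\lambda$-bit messages with completeness error at most $0.01$. Suppose that adversaries with $2^\lambda$ signatures on random messages and $2^\lambda$ oracle queries forge with probability at most $2^{-\lambda}$. Let its deterministic verifier make at most $v$ queries.

1. If $v\le\lambda^{5/2}/\log^3\lambda$, the signatures have length $\Omega(\lambda^{5/2}/\log^{3/2}\lambda)$.
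2. If the scheme is secure with timestamps and $v\le\lambda^3/\log^4\lambda$, they have length $\Omega(\lambda^3/\log^2\lambda)$.

*Proof.* Let $\mathsf{Sample}$ output a uniform message and its signature, and let the message be the only tag. Apply Theorem 3.1. In each part, the message length and $v\log q$ are of lower order than the bound. ∎

### 4.3 Tightness

The matching upper bound is the known hypertree construction (Goldreich, 1986; Merkle, 1989; Bernstein et al., 2015, 2019), whose security analysis we do not repeat. We check its parameters and its timestamps.

Take hash outputs of $\kappa=O(\lambda)$ bits, with a sufficiently large constant, and a power of two $w=\Theta(\lambda^{1/4})$. Use $\lceil4\lambda/\log w\rceil$ layers of Merkle trees with $w$ leaves each. Every leaf is a Winternitz key with $O(\kappa/\log w)$ chains of length $w$, derived from a secret seed. Each key signs the root of the tree below it, and the bottom keys sign a fixed string.

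A text consists of a random bottom-leaf index, which is its tag, and one Winternitz signature and Merkle path per layer. Hence
$$s=O\!\left(\frac{\lambda}{\log w}\Big(\frac{\kappa}{\log w}+\log w\Big)\kappa\right)=O\!\left(\frac{\lambda^3}{\log^2\lambda}\right),\qquad v=O(\lambda^{9/4}).$$

Every query carries a public address, and all honest runs use the same input at a given address. The sequence of addresses visited by a run depends only on its index. Timestamps can therefore be computed from the texts, and revealing them does not affect security.

To obtain a watermark for uniform bits, leave the index in the clear and mask the remainder with a seeded hash of the index, as Fairoze et al. do. To obtain a signature scheme, let the bottom key sign the message. So for $h=\lambda$ and polynomial $q$, part 2 of Theorem 3.1 is tight up to a constant factor.

## 5 Related Work

### 5.1 Watermarking Schemes

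Christ et al. (2024) gave cryptographic definitions and constructions for secret-key watermarks. Fairoze et al. (2023) introduced the public, unforgeable version studied here. Christ and Gunn (2024) combine robust detection with public attribution, and Lin et al. (2026) combine robustness and unforgeability through robust signatures. These three works obtain unforgeability by embedding signatures. Corollary 4.1 applies whether or not a scheme is organized in that way.

Earlier limitations concern robustness. Zhang et al. (2024) remove watermarks using quality and perturbation oracles. Fairoze et al. (2025) identify adversarially robust embeddings as the obstacle to their public image watermark. Garg et al. (2025) show that binary pseudorandom codes tolerating a constant noise rate cannot be based on random oracles. Our bounds hold even for watermarks with no robustness.

### 5.2 Lower Bounds for Hash-Based Cryptography

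The closest work is that of Barak and Mahmoody (2007). They show that a one-time signature scheme making $q$ oracle queries in total can be broken with $2^{(1+o(1))q}$ queries. This gives a linear lower bound on the number of queries. Gennaro et al. (2005) bound the number of calls to a one-way permutation needed for verification.

Haitner et al. (2022) prove a conditional, nearly quadratic length bound for a natural class of succinct arguments in the random oracle model. Khovratovich et al. (2025) prove a trade-off between size and verification cost for Winternitz-type encodings. Work on shortening SPHINCS+, such as that of Abri and Katz (2025), gains constant factors. Corollary 4.2 shows that, within its hypotheses, no asymptotic gain is available.

### 5.3 Techniques

Learning likely queries and then sampling a consistent history goes back to Impagliazzo and Rudich (1989). Barak and Mahmoody (2007) apply it to signatures, and our $\mathsf{Close}$ procedure and Lemma 3.7 follow their approach.

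Lemma 3.5 is a direct-sum argument in the style of Bar-Yossef et al. (2004). Choosing a number of conditioning samples by the chain rule, as in Claim 1, is related to correlation rounding (Barak et al., 2011). Claim 3 uses the observation that enough past transcripts predict the next one almost as well as the secret does (Naor and Rothblum, 2006).

The ingredients we believe to be new are the decomposition of a text's length across bands, the bound on the number of hints within a band, and the use of unordered hint sets to remove the dependence on $n$.

## 6 Conclusion

In the random oracle model, public detection has a cost that grows linearly with the logarithm of the number of texts issued. At full security this cost is super-quadratic for every stateless scheme. When timing is public it is cubic up to logarithms, and the hypertree is optimal.

**Limitations and future work.** We do not prove the cubic bound for schemes whose security depends on secret timing. The loss comes from the factor $p$ in (6), and we conjecture that it can be removed. Our bounds are also on $s+v\log q$, so they do not exclude a shorter text whose detector makes a very large polynomial number of queries.

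The attack succeeds with probability about $2^{-\lambda/50}$. This violates $\lambda$-bit security but is not a practical attack, and our constants say nothing about concrete parameter sets. Finally, the bounds do not apply to algebraic signatures, or to constructions that use the circuit of a symmetric primitive (Chase et al., 2017). They indicate that compact post-quantum public watermarks should be sought among these.

## A Additional Preliminaries

**(F1)** Suppose that $X$ is a list of $\ell$ items from a set of size at most $N$ determined by $Y$. Then $H(X\mid Y)\le(\mathbb E\ell+1)\log(N+1)$. This holds because the weights $(N+1)^{-\ell-1}$ sum to at most one over all lists.

**(F2)** For distributions $P,Q$ and an event $E$,
$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+1.$$
This follows by applying data processing to the indicator of $E$.

**(F3)** If $X_1,\dots,X_M$ are independent, then $\sum_jI(X_j;Y)\le I(X_1,\dots,X_M;Y)$.

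**(F4)** For $1\le M\le N$, a set of size $N$ has at most $(eN/M)^M$ subsets of size at most $M$. If $X$ is binomial with parameters $m-1$ and $p>0$, then
$$\mathbb E\,\frac1{1+X}=\frac{1-(1-p)^m}{mp}\le\frac1{mp}.$$
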